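# How Typical Must the Data Be? Sharp Limits on the Identification of Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that infers a probabilistic model can carry two kinds of guarantee: success with probability one, or success on every sequence typical for the source. Vitányi and Chater proved the first kind for enumerable classes of i.i.d. and Markov sources. They proved the second, with Martin-Löf typicality, for enumerable classes of computable measures. We determine how far such guarantees can be strengthened.

First, the two kinds differ in power. We construct a class of mixtures of rational coins that is identifiable almost surely, although every algorithm fails on some Martin-Löf typical sequence. Second, ergodicity removes this gap. A vote over sliding windows turns any almost sure learner for stationary ergodic sources into one that succeeds on every computably random sequence. Another construction shows that Schnorr randomness is not enough. Third, the Vitányi–Chater theorem on measures extends to computable randomness, but fails for Schnorr randomness already with two measures. Altogether, in each of six settings we find the weakest of five standard notions of typicality that suffices. It is never Martin-Löf's.

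*Keywords:* identification in the limit, computable measure, ergodic source, Schnorr randomness, computable randomness, Martin-Löf randomness, weak 2-randomness

## I. Introduction

Probabilistic accounts of perception and language assume that a learner can recover a model of the process behind its experience. Vitányi and Chater [1] showed that this is possible in principle when the candidate models are computable and can be listed effectively. Their learner revises its guess as data arrive and eventually keeps a correct one, as in Gold's identification in the limit [2].

No learner can succeed on all data, since a fair coin may come up heads forever. A theorem about identification must therefore set some sequences aside. We ask which ones.

### A. Background: two kinds of guarantee

One may set aside an unspecified event of probability zero. Alternatively, one may fix a standard of typicality, independent of the learner, and demand success on every sequence that meets it. The second guarantee applies to an individual stream of data, which is all that a learner ever receives.

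Both kinds occur in [1], and a footnote there draws attention to the difference. This suggests two questions. If a class can be identified almost surely, can some algorithm identify it on all typical sequences? And how much typicality is needed? A weaker standard admits more sequences and gives a stronger guarantee.

### B. Preview and examples

Suppose a coin is drawn once from a bag and then tossed forever. Every coin in the bag has rational bias, and the resulting measure on sequences is computable. Almost sure identification is easy: the algorithm of [1] finds the bias of the coin that was drawn.

Nevertheless, no algorithm succeeds on all sequences that are Martin-Löf typical for such bags. Given an algorithm, we fill a bag with coins whose biases accumulate at a point that misleads it forever. A coin with this limiting bias is not in the bag, yet its tosses pass every Martin-Löf test for the bag.

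These sources are stationary but not ergodic. For an ergodic source, a misleading beginning is outvoted by the rest of the sequence. We make this precise by running a given learner on many windows of the data and counting its answers.

## II. The Formal Framework

### A. Preliminaries

The alphabet $L$ is finite or is the set of natural numbers. All our counterexamples are binary. Measures are probability measures on $L^\infty$. We write $x^n=x_1\ldots x_n$, and $\mu(w)$ for the probability of beginning with $w$. The i.i.d. coin with probability $p$ of a one is $\beta_p$. Prefix Kolmogorov complexity is $K$.

A *program for* $\mu$ computes $\mu(w)$ to any requested precision. A class is *enumerable* if it consists of the measures computed by a c.e. or co-c.e. set of such programs. This is the hypothesis of [1]. Markov chains are taken in their stationary form.

**Definition 1.** Let $\mu$ be computable. A sequence $x$ is, for $\mu$:

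1. *Kurtz typical* if it lies in no effectively closed null set;
2. *Schnorr typical* if it lies in only finitely many $V_k$ whenever $V_1,V_2,\ldots$ are uniformly effectively open and $\sum_k\mu(V_k)$ is a finite computable real;
3. *computably typical* if for every computable measure $\rho$ there is a $c$ with $\rho(x^n)\le c\,\mu(x^n)$ for all $n$;
4. *Martin-Löf typical* if its deficiency $\sup_n\{\log_2 1/\mu(x^n)-K(x^n)\}$ is finite;
5. *weakly 2-typical* if it lies in no null $\Pi^0_2$ set.

These are standard forms of the usual randomness notions [3], [4]. Each implies those before it, and each holds almost surely.

**Definition 2.** A *learner* is a total function from strings to programs, computable unless stated otherwise. Let $\mathcal C$ be a class of computable measures and R one of the five notions.

- A learner *identifies $\mathcal C$ on R-typical data* if, on every $x$ that is R-typical for a member of $\mathcal C$, its guesses converge to a program for a member of $\mathcal C$ for which $x$ is R-typical.
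- It *identifies $\mathcal C$ almost surely* if, for each $\mu\in\mathcal C$ and $\mu$-almost every $x$, its guesses converge to a program for a member of $\mathcal C$ for which $x$ is Martin-Löf typical.

Theorem 2 of [1] says that every enumerable class is identifiable on Martin-Löf typical data.

A sequence is Schnorr typical for at most one computable stationary ergodic measure (Lemma 2). For classes of such measures, identification almost surely, or under any of notions 2–5, therefore means finding the source itself.

### B. Related work

Almost sure identification goes back to Cover [5] and Angluin [6]. Leshem [7] gives a recent effective treatment for means, including guarantees on Martin-Löf random data.

Bienvenu, Figueira, Monin and Shen [8] showed that the computable coins cannot all be identified, even with a fixed positive probability. That class defeats both kinds of guarantee, so it does not separate them. Barmpalias and Stephan [9] characterized the oracles that identify all computable measures. Barmpalias, Fang and Stephan [10] showed that, for suitable effectively closed families, learning measures is equivalent to learning their parameters. These three papers keep Martin-Löf typicality fixed.

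It is known that a computable procedure converging almost surely converges on weakly 2-random sequences, and that a *particular* such procedure can diverge on a Martin-Löf random one. See Osherson and Weinstein [11] and Dębowski and Steifer [12, Propositions 1 and 2]. Our Theorem 4(ii) gives an identification problem on which *every* procedure fails.

The closest positive result is the effective Breiman theorem [12, Proposition 7]. It uses ergodic averaging to turn almost sure convergence into convergence on Martin-Löf random points, and its proof would give the Martin-Löf case of our Theorem 2(ii). That proof rests on the ergodic theorem for lower semicomputable functions, which for the fair coin fails at every sequence that is not Martin-Löf random. Reaching computable randomness needs a different argument, our Lemma 4.

Huttegger, Walsh and Zaffora Blando [13] prove Bayesian consistency at Schnorr random points when the parameter is almost surely a limit of computable functions of the sample. Theorem 2(i) is close to their result. The two measures of Theorem 3(ii) are not mutually singular, so they fall outside its hypothesis.

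Our constructions borrow several devices:

- combining self-describing objects with a dense family of simple ones, from Blum and Blum [14];
- the sets on which a learner is visibly wrong, and their use with nested intervals, from [8];
- countably supported measures with random points other than their atoms, as in Porter [15];
- dominating functions as a way to separate Schnorr from computable randomness, as in [16].

### C. Results

In each cell below, identification is possible for every class of the given kind under the stated notion and all stronger notions of Definition 1. Under each weaker notion it is impossible for some class of that kind.

| Sources | Enumerable classes | All almost surely identifiable classes |
|---|---|---|
| i.i.d. or ergodic Markov | Schnorr | Schnorr |
| stationary ergodic | Schnorr | computable |
| arbitrary computable measures | computable | weak 2 |

Section III gives the first two rows and Section IV the third. The main contributions are Theorems 2(ii), 2(iii), 3(ii) and 4(ii). The other parts use more familiar arguments and complete the table. Section V applies the method to estimation. The proofs are in the Appendix.

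## III. I.I.D. Drawing, Markov Chains and Ergodic Sources

Let $A$ be a learner. For $t\ge1$ put $n=\lceil\sqrt t\,\rceil$, and define the share of the vote for program $e$ by
$$
\pi_t(e;x)=\frac1t\,\#\{0\le j<t: A(x_{j+1}\ldots x_{j+n})=e\}.
$$
This is computable from $x^{2t}$. The *voting learner* $A^*$ reconsiders its guess after each even number $2t$ of symbols. It keeps the guess if its share is at least half the largest share. Otherwise it adopts the least program with the largest share.

**Theorem 1 (I.I.D. and Markov Identification).**

(i) *Let $\mathcal C$ consist of computable i.i.d. measures or computable ergodic Markov chains, on finitely or countably many states. If $A$ identifies $\mathcal C$ almost surely, then $A^*$ identifies $\mathcal C$ on Schnorr typical data.*

(ii) *No learner identifies $\{\beta_{1/3},\beta_{2/3}\}$ on Kurtz typical data.*

No mixing rate is assumed. The Markov property concentrates the vote around an average determined by the frequencies of the states. Without that property, the answer changes.

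**Theorem 2 (Ergodic Identification).** *Consider classes of computable stationary ergodic measures.*

(i) *Every enumerable such class is identifiable on Schnorr typical data.*

(ii) *If $A$ identifies such a class almost surely, then $A^*$ identifies it on computably typical data.*

(iii) *Some such class is identifiable almost surely, but no learner identifies it on Schnorr typical data.*

The idea of (ii) is as follows. Shifting the data hardly changes a late vote. Hence a misleading late vote is almost independent of the early data. Misleading votes almost surely stop, so near independence forces their probabilities, grouped into suitable periods, to have a finite sum. A gambler can then make unbounded profit on any sequence where they recur.

This sum need not be computable, and (iii) exploits that. We build a source that occasionally repeats one block for so long that the learner takes it to be periodic. On a Schnorr typical sequence this can happen infinitely often.

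## IV. Computable Measures

We first determine how far Theorem 2 of [1] extends under its own hypothesis on the class.

**Theorem 3 (Enumerable Classes).**

(i) *Every enumerable class has a learner that identifies it both on computably typical data and on Martin-Löf typical data.*

(ii) *There are two computable measures $\mu_0,\mu_1$ such that no learner, even an incomputable one, identifies $\{\mu_0,\mu_1\}$ on Schnorr typical data.*

For (i), we replace Kolmogorov complexity in the algorithm of [1] by the code length of a computable mixture. In (ii), evidence can accumulate arbitrarily slowly. A learner that responds to it can be made to change its mind forever, on a sequence that is Schnorr typical for both measures.

Now we drop enumerability.

**Theorem 4 (Almost Sure versus Sure Identification).**

(i) *A learner that identifies a class almost surely identifies it on weakly 2-typical data.*

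(ii) *There is a class $\mathcal C$ of computable measures, each a countable mixture of rational coins, with the following properties.*

- *One learner, for every $\mu\in\mathcal C$, converges $\mu$-almost surely to a program for $\mu$ itself.*
- *For every learner there is a sequence, Martin-Löf typical for a member of $\mathcal C$, on which it does not converge to a program for any measure for which that sequence is computably typical. This includes measures outside $\mathcal C$.*

**Example 1.** Take all computable measures that are countable mixtures of rational coins. This class contains the rational coins, and the learner for rational coins identifies it almost surely. It also contains the class of Theorem 4(ii), so it is not identifiable on Martin-Löf typical data.

All these measures are exchangeable, hence stationary. Thus ergodicity cannot be omitted from Theorem 2(ii).

## V. Estimation

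The voting argument also applies when the goal is a number rather than a program.

**Corollary 1.** *Let $\mu$ be computable, stationary and ergodic. Suppose a computable rational-valued estimator $\hat\theta$ satisfies $\hat\theta(y^n)\to\theta$ almost surely, for a constant $\theta$. Then the median of the values*
$$\hat\theta(x_{j+1}\ldots x_{j+\lceil\sqrt t\rceil}),\qquad 0\le j<t,$$
*converges to $\theta$ on every computably typical $x$.*

The new estimator does not depend on $\mu$. Neither $\theta$ nor the rate of convergence needs to be computable.

## VI. Conclusion

For ergodic sources, almost sure identification can always be upgraded to identification on every Martin-Löf typical sequence, and further to every computably typical one. For general sources it cannot, even if the only dependence is a coin chosen once at the start. For the enumerable classes of Vitányi and Chater, computable typicality suffices and Schnorr typicality does not. These boundaries are exact among the five notions of Definition 1. We have not classified notions lying between them.

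## Appendix

### A. Computability

Let $\varphi_1,\varphi_2,\ldots$ list the partial computable functions, with $\varphi_1$ total. Let $\tau(i,m)$ be the running time of $\varphi_i(m)$, normalized to exceed $i$, $m$ and the output. A sequence of integers is *dominant* if it eventually exceeds each total computable function.

A lower semicomputable measure is computable, since its values on strings of a given length sum to one. Consequently, a probabilistic machine that almost surely prints an infinite sequence has a computable output measure. Conversely, a program for a measure yields such a machine. Both conversions are uniform.

A program *certifies* a strict inequality about its values if finitely many of its approximations imply it. Certification is a c.e. relation, even for programs that do not compute measures.

By padding, a c.e. set of programs can be replaced by a decidable set computing the same measures. So we describe an enumerable class as $\{\mu_i:i\in\mathcal P\}$, where $\mathcal P$ is a co-c.e. set of positive integers.

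An *elimination learner* orders all pairs $(i,c)$ of positive integers. It discards $(i,c)$ on discovering that $i\notin\mathcal P$, or that a specified c.e. condition on the data holds. At time $t$ it performs $t$ steps of this search and guesses the $i$ of the first remaining pair. If some pair is never discarded, the learner converges to the $i$ of the first such pair.

### B. Four Lemmas on Typicality

Throughout this subsection $\mu$ is computable, and $\mathbf E$ denotes expectation under $\mu$.

**Lemma 1.** *Let $u_k(y)$ be a real function of $y^{\ell_k}$, where $\ell_k$ is computable. Suppose $u_k$ is computable, uniformly in $k$, on strings of positive measure. Let $\delta_k>0$ be computable rationals, and suppose $\mu(u_k>\delta_k)$ is bounded by a computable sequence with finite computable sum. If $x$ is Schnorr typical, then $u_k(x)\le2\delta_k$ for all large $k$.*

*Proof.* Enumerate the strings of length $\ell_k$ with positive measure. On each, approximate $u_k$ with error less than $\delta_k/2$. Put its cylinder into $V_k$ if the approximation exceeds $3\delta_k/2$, and into $V_k'$ otherwise.

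These disjoint effectively open sets have total measure one, so their measures are uniformly computable. Since $V_k\subseteq\{u_k>\delta_k\}$, the sum $\sum_k\mu(V_k)$ is finite and computable. All prefixes of $x$ have positive measure. Hence $x\in V_k'$ for all large $k$. ∎

Let $T$ be the shift. Let $\mathrm{fr}_m(w;y)$ be the fraction of $0\le j<m$ for which $T^jy$ begins with $w$. Put
$$
\Delta^\mu_{\ell,m}(y)=\sum_{w\in L^\ell}|\mathrm{fr}_m(w;y)-\mu(w)|
=2-2\sum_{w\in L^\ell}\min\{\mathrm{fr}_m(w;y),\mu(w)\}.
$$
Only the finitely many observed words contribute to the last sum. So $\Delta^\mu_{\ell,m}$ is a bounded computable function of $y^{m+\ell}$, and its expectation is computable. If $\mu$ is stationary ergodic, this expectation tends to zero as $m\to\infty$, by the ergodic theorem and dominated convergence.

The next lemma is known; see [17], [18]. We include a proof that covers countable alphabets.

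**Lemma 2.** *If $\mu$ is stationary ergodic and $x$ is Schnorr typical, then $\mathrm{fr}_t(w;x)\to\mu(w)$ for every $w$.*

*Proof.* Fix a rational $\varepsilon>0$. Compute $m_k$ such that $g_k=|\mathrm{fr}_{m_k}(w;\cdot)-\mu(w)|$ has expectation below $2^{-k}$. Compute increasing integers $t_k\ge m_k/\varepsilon$.

The average of $\mathrm{fr}_{m_k}(w;T^jy)$ over $j<t$ differs from $\mathrm{fr}_t(w;y)$ by at most $m_k/t$. Therefore
$$
u_k(y):=\max_{t_k\le t<t_{k+1}}|\mathrm{fr}_t(w;y)-\mu(w)|
\le\varepsilon+\sup_t\frac1t\sum_{j<t}g_k(T^jy).
$$
The maximal ergodic inequality gives $\mu(u_k>2\varepsilon)\le2^{-k}/\varepsilon$. By Lemma 1, $u_k(x)\le4\varepsilon$ for all large $k$. ∎

The third lemma supplies the Schnorr typical sequences for our counterexamples.

**Lemma 3.** *Let $L=\{0,1\}$, and let $\eta$ be any measure. Let $\gamma_j>0$ be computable rationals and let $(s_j)$ be dominant. Suppose that*
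$$\eta(B)\le\mu(B)/\gamma_j+2^{-j}$$
*for every $j$ and every event $B$ determined by the first $s_j$ symbols. Then $\eta$-almost every sequence is Schnorr typical for $\mu$.*

*Proof.* Take a test $(V_k)$ as in Definition 1(2). Split each $V_k$ effectively into disjoint cylinders, and list all these cylinders, with repetitions, as $w_1,w_2,\ldots$. We may assume the list is infinite.

Since $\sum_l\mu(w_l)$ is computable, we can compute increasing $l_j$ with $\sum_{l>l_j}\mu(w_l)<\gamma_j2^{-j}$. Let $B_j$ be the union of the cylinders with $l_j<l\le l_{j+1}$. Their maximal length is a computable function of $j$, so it is eventually at most $s_j$. Hence $\eta(B_j)\le2^{1-j}$ for large $j$.

By Borel–Cantelli, $\eta$-almost every sequence lies in only finitely many $B_j$, and so in only finitely many $V_k$. There are countably many tests. ∎

The last lemma is the main tool for the positive results.

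**Lemma 4.** *Let $\mu$ be stationary ergodic. Let $f_t(y)$ be a rational number computable from $t$ and $y^{2t}$, and suppose that*
$$|f_t(Ty)-f_t(y)|\le1/t\quad\text{for all }t,y.$$
*If $\limsup_tf_t\le\alpha$ almost surely, for a real $\alpha$, then $\limsup_tf_t(x)\le\alpha$ for every computably typical $x$.*

*Proof.* Fix rationals $a>\alpha$ and $\varepsilon>0$. We show that $f_t(x)\le a+2\varepsilon$ for all large $t$.

Choose $t_0\ge1$ such that, with probability at least $1/2$, we have $f_t\le a$ for all $t\ge t_0$. Given $t_k$, compute $m_k$ with $\mathbf E\,\Delta^\mu_{2t_k,m_k}<4^{-k}$, and put $t_{k+1}=\max\{t_k+1,\lceil m_k/\varepsilon\rceil\}$. For $r=0,1,2$ define
$$
E_k^r=\{y: f_t(y)>a+r\varepsilon\text{ for some }t_{k+1}\le t<t_{k+2}\}.
$$
Membership in $E_k^r$ is decidable from $y^{2t_{k+2}}$.

*Step 1: near independence.* For $j<m_k$ and $t\ge t_{k+1}$ we have $|f_t(T^jy)-f_t(y)|\le\varepsilon$. Hence
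$$
1_{E_k^2}(T^jy)\le1_{E_k^1}(y)\le1_{E_k^0}(T^jy).
$$
Let $B$ be any event determined by the first $2t_k$ symbols. Multiply these inequalities by $1_B(T^jy)$, average over $j<m_k$, and integrate. The average of $1_B(T^jy)$ is within $\Delta^\mu_{2t_k,m_k}(y)$ of $\mu(B)$. By stationarity,
$$
\mu(B\cap E_k^2)-4^{-k}\ \le\ \mu(B)\,\mu(E_k^1)\ \le\ \mu(B\cap E_k^0)+4^{-k}. \tag{1}
$$

*Step 2: the probabilities are summable.* Let $B_k=\{f_t\le a\text{ for all }t_0\le t<t_k\}$. These events decrease and have measure at least $1/2$. Also $B_k\cap E_k^0\subseteq B_k\setminus B_{k+2}$. The right half of (1) gives
$$
\tfrac12\sum_k\mu(E_k^1)\le\sum_k\big(\mu(B_k\setminus B_{k+2})+4^{-k}\big)\le2+\tfrac43 .
$$

*Step 3: the conditional probabilities along $x$ are summable.* Put $q_k(y)=\mu(E_k^2\mid y^{2t_k})$, with value zero on null cylinders. Apply the left half of (1) to
$$B=\{q_k-\mu(E_k^1)>2^{-k}\}.$$
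It yields $2^{-k}\mu(B)\le4^{-k}$, so $\mu(B)\le2^{-k}$. Since $x$ is Schnorr typical, Lemma 1 gives $q_k(x)\le\mu(E_k^1)+2^{1-k}$ for large $k$. By Step 2, $\sum_kq_k(x)<\infty$.

*Step 4: betting.* Fix a parity, and let $i,k$ range over indices of that parity. Define
$$
M_k(y)=\prod_{i\le k}\frac{1+1_{E_i^2}(y)}{1+q_i(y)} .
$$
Then $M_k$ depends only on $y^{2t_{k+2}}$, has expectation one, and satisfies $\mathbf E[M_{k+2}\mid y^{2t_{k+2}}]=M_k$. So there is a measure $\rho$ with $\rho(w)=M_k(w)\mu(w)$ for all $w$ of length $2t_{k+2}$. Summing over extensions of positive $\mu$-measure shows that $\rho$ is lower semicomputable, hence computable.

Computable typicality now implies that $M_k(x)$ is bounded. The product of the denominators is bounded by Step 3. So $x$ lies in only finitely many $E_k^2$ of this parity. Applying this to both parities finishes the proof. ∎

### C. Proofs of the Theorems

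We begin with two facts about voting. Suppose $A$ almost surely identifies a class of computable stationary ergodic measures, and let $\mu$ be a member. Let $\pi(e)$ be the probability that $A$ converges to $e$. Then $\sum_e\pi(e)=1$. By Lemma 2, every $e$ with $\pi(e)>0$ is a program for $\mu$.

**Claim 1.** *For every $e$, almost surely $\pi_t(e;y)\to\pi(e)$.*

*Proof.* Fix $r$. For large $t$, the share $\pi_t(e;y)$ lies between the ergodic averages of the events "$A(y^n)=e$ for all $n\ge r$" and "$A(y^n)=e$ for some $n\ge r$". These averages converge almost surely to the probabilities of the two events. Both probabilities tend to $\pi(e)$ as $r\to\infty$. ∎

**Claim 2.** *If $\pi_t(e;x)\to\pi(e)$ for every $e$, then $A^*$ converges on $x$ to a program for $\mu$.*

*Proof.* By Scheffé's lemma the convergence is uniform in $e$. Let $p=\max_e\pi(e)$, and consider the time after which all errors are below $p/10$.

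A guess adopted after this time has $\pi(e)>0.8p$. Its share stays above $0.7p$, while the largest share stays below $1.1p$. So it is never abandoned, and $A^*$ converges. The final guess keeps at least half the largest share, so it has $\pi(e)\ge p/2>0$. ∎

#### Proof of Theorem 1

(i) Let $x$ be Schnorr typical for $\mu\in\mathcal C$. Fix $e$. Given $t$, let $n=\lceil\sqrt t\,\rceil$, and let $g_j$ be the indicator of $A(y_{j+1}\ldots y_{j+n})=e$. For states $a$ of positive probability put $h_t(a)=\mathbf E[g_0\mid y_1=a]$. Set
$$D_j=g_j-h_t(y_{j+1}).$$

We have $|D_j|\le1$, and $D_j$ depends only on $y^{j+n}$. By the Markov property, $\mathbf E[D_j\mid y^{j+1}]=0$. Thus the $D_j$ with $j<t$ in one residue class modulo $n$ form a martingale difference sequence of length at most $n$.

For rational $\varepsilon>0$, the Azuma–Hoeffding inequality and $n\le2\sqrt t$ give
$$
\mu\Big(\Big|\frac1t\sum_{j<t}D_j\Big|>\varepsilon\Big)
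\le2n\exp\Big(-\frac{\varepsilon^2t^2}{2n^3}\Big)
\le4\sqrt t\,\exp\Big(-\frac{\varepsilon^2\sqrt t}{16}\Big).
$$
These bounds have a finite computable sum over $t$. Lemma 1 shows that $\frac1t\sum_{j<t}D_j(x)\to0$.

Next,
$$
\Big|\frac1t\sum_{j<t}h_t(x_{j+1})-\mathbf E g_0\Big|\le\Delta^\mu_{1,t}(x),
$$
and the right side tends to zero by Lemma 2 and Scheffé's lemma. Finally $\mathbf Eg_0\to\pi(e)$, because $A$ converges almost surely. Hence $\pi_t(e;x)\to\pi(e)$, and Claim 2 applies.

(ii) Suppose a learner succeeds. A Martin-Löf typical sequence for $\beta_{1/3}$ lies, for some $n$, in the set where the frequency of ones is at most $1/2$ at all times after $n$. This set is effectively closed and $\beta_{2/3}$-null. So on such a sequence the learner must settle on $\beta_{1/3}$. The same holds with the coins exchanged.

Every string has extensions of both kinds. Hence the learner names each coin infinitely often on a comeager set. The Kurtz typical sequences for $\beta_{1/3}$ are also comeager, because closed null sets are nowhere dense. The two sets intersect, a contradiction. ∎

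#### Proof of Theorem 2(i), Theorem 2(ii) and Corollary 1

(i) For each $i$ and $s$, search for $m(i,s)\ge s$ such that $\Delta^{\mu_i}_{s,m(i,s)}$ has $\mu_i$-expectation below $4^{-s}$. The search ends if $i\in\mathcal P$. Use the elimination learner that discards $(i,c)$ when
$$\Delta^{\mu_i}_{s,m(i,s)}(x)>2^{1-s}\quad\text{for some }s\ge c.$$

Let $x$ be Schnorr typical for $\mu_k$, with $k\in\mathcal P$. By Markov's inequality and Lemma 1, some pair $(k,c)$ survives. If $(i,c)$ survives, then $\mathrm{fr}_{m(i,s)}(w;x)\to\mu_i(w)$ for every $w$. Lemma 2 gives $\mu_i=\mu_k$.

(ii) Shifting the data replaces one of the $t$ windows. So the functions $\pi_t(e;\cdot)$ and $-\pi_t(e;\cdot)$ satisfy the shift condition of Lemma 4. By that lemma and Claim 1, $\pi_t(e;x)\to\pi(e)$ on every computably typical $x$. Apply Claim 2.

For the corollary, fix rationals $a<\theta<b$. Let $f_t$ be the fraction of windows whose estimate lies outside $(a,b)$. The argument of Claim 1 gives $f_t\to0$ almost surely. Lemma 4 gives $f_t(x)\to0$. Hence the median eventually lies in $(a,b)$. ∎

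#### Proof of Theorem 2(iii)

*Step 1: rare flags.* For $s\ge1$ put
$$
\varepsilon_s=\sum_{i,m\ge1:\ \tau(i,m)=s}2^{-i-m-1}.
$$
These are computable rationals with $\sum_s\varepsilon_s\le1/2$. Let $c_1,c_2,\ldots$ be independent bits, called flags, with $\Pr(c_s=1)=\varepsilon_s$.

Let $s_j$ be the largest finite value of $\tau(i,m)$ with $1\le i,m\le j$. The sequence $(s_j)$ is nondecreasing and dominant. Moreover $s_j>j$ and $\varepsilon_{s_j}\ge2^{-2j-1}$. Let $c^*$ be the characteristic sequence of $\{s_1,s_2,\ldots\}$. Since $\prod_s(1-\varepsilon_s)\ge1/2$,
$$
\Pr(c_s=c_s^*\text{ for all }s\le s_j)\ \ge\ \frac12\prod_{i\le j}2^{-2i-1}=2^{-(j+1)^2}=:\gamma_j. \tag{2}
$$

*Step 2: the sources.* For each $e$ with $\varphi_e$ total, put
$$
b_0=1,\qquad r_s=(\varphi_e(b_{s-1})+s+1)^2,\qquad b_s=r_sb_{s-1}.
$$
Thus $b_s\ge4^s$. Define random words $W_s$ of length $b_s$. The word $W_0$ is one bit, equal to 1 with probability $\theta_e=1/(e+2)$. With probability $\varepsilon_s$, the word $W_s$ consists of $r_s$ copies of a single sample of $W_{s-1}$. Otherwise it consists of $r_s$ independent samples.

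We grow such words around a marked symbol. Take the flags $c_s$ and positions $d_s$ uniform on $\{1,\ldots,r_s\}$, all independent. Let $U_0$ be a sample of $W_0$, with its symbol marked. The word $U_s$ has $r_s$ blocks, of which number $d_s$ is $U_{s-1}$. The other blocks are unmarked copies of $U_{s-1}$ if $c_s=1$, and fresh independent samples of $W_{s-1}$ if $c_s=0$.

By induction, $U_s$ has the law of $W_s$, and the position of the mark is uniform and independent of the word. Let $R_s$ count the symbols from the mark to the end of $U_s$, inclusive. It depends only on $d_1,\ldots,d_s$ and is uniform on $\{1,\ldots,b_s\}$. By Borel–Cantelli,
$$
R_s\ge\sqrt{b_s}\quad\text{for all large }s,\text{ almost surely.} \tag{3}
$$
So reading to the right, starting at the mark, almost surely gives an infinite sequence $X$. Its law $\mu_e$ is computable, by a program obtained effectively from $e$.

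Let $N_s(w)$ count the occurrences of $w$ in $W_s$. Then $\mu_e(w)$ is within $|w|/b_s$ of $\mathbf E N_s(w)/b_s$. Also $N_s(0w)+N_s(1w)$ differs from $N_s(w)$ by at most one. Hence $\mu_e$ is stationary.

With probability tending to one, $c_s=0$ and $r_s-d_s\ge\sqrt{r_s}$. In that case $X^{R_s}$ consists of at most $b_{s-1}$ symbols followed by at least $\sqrt{r_s}$ independent samples of $W_{s-1}$. Occurrences of $w$ across block boundaries affect its frequency by $O(|w|/b_{s-1})$. Chebyshev's inequality therefore gives $\mathrm{fr}_{R_s}(w;X)\to\mu_e(w)$ in probability.

By stationarity, $\mathrm{fr}_t(w;X)$ has an almost sure limit. This limit must be the constant $\mu_e(w)$. Since this holds for every $w$, the measure $\mu_e$ is ergodic.

*Step 3: long periodic beginnings are rare.* Let $h(p)=(p+1)^{2^{p+1}}$. Let $Q_p$ be the event that the first $h(p)$ symbols have period $p$. We show that $\mu_e$-almost surely only finitely many $Q_p$ occur.

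Condition on all $c_s$ and $d_s$. Almost surely there is an $s'$ such that $c_s=0$ and $R_{s-1}\ge\sqrt{b_{s-1}}$ for all $s>s'$. After position $R_{s'}$, the sequence $X$ then consists of fresh blocks, each independent of everything before it.

A block starting just after position $u$ has length at most $u^2$. So consecutive block boundaries $u<u'$ satisfy $u'+1\le(u+1)^2$. For $p\ge R_{s'}$, at least $p$ blocks therefore begin at positions in $(p,h(p)]$.

On $Q_p$, the first symbol of each of these blocks equals the symbol $p$ places earlier. Given the past, this has probability at most $1-\theta_e$. The conditional probability of $Q_p$ is thus at most $(1-\theta_e)^p$, and Borel–Cantelli proves the assertion. It follows that
$$
\mu_e(Q_p)\to0. \tag{4}
$$
Also $X$ is almost surely not periodic, since a sequence of period $p$ lies in every $Q_{kp}$.

*Step 4: the class and its learner.* The *periodic process* of a nonempty word $w$ is the uniform distribution on the shifts of $www\ldots$. It is computable, stationary and ergodic. Let $\mathcal C$ consist of all periodic processes and all $\mu_e$ with $\varphi_e$ total.

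Given $x^t$, look for the least period $p$ of $x^t$ with $h(p)\le t$. If there is one, guess the periodic process of $x^p$. Otherwise guess the program for $\mu_e$, where $e\le t$ makes $\theta_e$ closest to the frequency of ones.

This learner succeeds on every periodic sequence. Under $\mu_e$, Step 3 shows that almost surely only finitely many $p$ ever qualify, and each eventually ceases to be a period. The frequency of ones tends to $\theta_e$. So the learner identifies $\mathcal C$ almost surely.

*Step 5: every learner fails.* Suppose $M$ identifies $\mathcal C$ on Schnorr typical data. Say that a program *favours* $p$ if it certifies that $Q_p$ has measure greater than $1/2$.

Each of the $2^p$ sequences of period $p$ is an atom of its periodic process, and so is typical for it. On that sequence $M$ must converge to a program for that process, and such a program favours $p$. By searching, we can compute $N(p)$ such that, on each sequence of period $p$, the learner guesses a program favouring $p$ at some time in $[p,N(p)]$. Fix $e$ with $\varphi_e=N$.

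Let $\eta$ be the law of $X$ in Step 2 when the flags $c_s$ are fixed to $c_s^*$. The positions $d_s$ and the fresh samples keep their original distributions. In particular, (3) still holds.

Let $s=s_j$, and let $B$ be determined by the first $s$ symbols. When $R_s\ge s$, membership of $X$ in $B$ is determined by the marked word $U_s$. This word involves no flag after $c_s$. By (2),
$$
\eta(B)\le\mu_e(B)/\gamma_j+\Pr(R_s<s)\le\mu_e(B)/\gamma_j+s4^{-s}\le\mu_e(B)/\gamma_j+2^{-j}.
$$
Lemma 3 shows that $\eta$-almost every $X$ is Schnorr typical for $\mu_e$.

Take a realization with this property that also satisfies (3). For large $j$, put $s=s_j$ and $p=b_{s-1}$. Since $c_s^*=1$, the word $U_s$ has period $p$. Moreover $R_s\ge\sqrt{b_s}\ge N(p)$. So on $X$ the learner guesses a program favouring $p$ at some time at least $p$.

These values of $p$ are unbounded. By (4), a program for $\mu_e$ favours only finitely many $p$. Hence $M$ does not converge to a program for $\mu_e$. By Lemma 2, no other member of $\mathcal C$ is a correct answer. ∎

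#### Proof of Theorem 3

(i) For each program $i$, consider a probabilistic machine that attempts to sample the measure computed by $i$, while also enumerating the complement of $\mathcal P$. If $i$ appears there, it prints zeros from then on.

Every one of these machines almost surely prints an infinite sequence. Their output measures $\mu_i'$ are therefore uniformly computable, and $\mu_i'=\mu_i$ for $i\in\mathcal P$. Put $\xi=\sum_{i\ge1}2^{-i}\mu_i'$.

Use the elimination learner that discards $(i,c)$ when $\xi(x^n)>c\,\mu_i(x^n)$ for some $n$. Let $x$ be computably typical for $\mu_k$, with $k\in\mathcal P$. Then some pair $(k,c)$ survives. For any surviving pair $(i,c)$,
$$
\mu_k(x^n)\le2^k\xi(x^n)\le2^kc\,\mu_i(x^n)\quad\text{for all }n.
$$
This inequality transfers both computable and Martin-Löf typicality from $\mu_k$ to $\mu_i$.

(ii) We describe a probabilistic machine for $\mu_a$, where $a\in\{0,1\}$. It holds a *mode* $(e,b)$, initially $(1,0)$. Round $m=1,2,\ldots$ has three parts.

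1. It redraws the mode with probability $2^{-m}$ if $b=a$, and with probability $1/2$ if $b\ne a$. A redrawn mode is uniform on $\{1,\ldots,m\}\times\{0,1\}$.
2. It prints the outcome, either "kept" or the redrawn mode, in a fixed prefix code whose words begin with 1.
3. It runs $\varphi_e(m)$ for the current $e$, printing one zero per step.

The output is always infinite, so $\mu_0$ and $\mu_1$ are computable. Under either measure, each outcome of round $m$ has conditional probability at least $2^{-m}/(2m)\ge4^{-m}$. Any possible output of $m$ completed rounds thus has probability at least $\gamma_m=2^{-m(m+1)}$.

Suppose that, after finitely many completed rounds, a mode $(e,b)$ with $\varphi_e$ total is kept forever. The resulting sequence $y$ is computable. It is an atom of $\mu_b$, because $\prod_m(1-2^{-m})>0$. Under $\mu_{1-b}$, each further round halves the probability, so $\{y\}$ is an effectively closed null set. Thus $y$ is Schnorr typical for $\mu_b$ only. A successful learner must settle on $\mu_b$ along $y$. In particular $\mu_0\ne\mu_1$.

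Suppose a successful learner exists. Choose indices $e_j$, not necessarily effectively, such that $\varphi_{e_j}$ is total and bounds the first $j$ total computable functions pointwise. We build $x$ by choosing the outcomes of the rounds. For $j=1,2,\ldots$:

- keep the current mode until the round number is at least $e_j$;
- redraw the mode as $(e_j,\,j\bmod2)$;
- keep this mode until the learner next names $\mu_{j\bmod2}$, and complete that round.

Each wait ends, by the preceding paragraph. So the learner does not converge on $x$.

Let $s_m$ be the length of the output after round $m$. It exceeds $\varphi_e(m)$ for the mode used in that round, so $(s_m)$ is dominant. Also $\mu_a(x^{s_m})\ge\gamma_m$ for $a=0,1$. Apply Lemma 3 with $\eta$ the point mass at $x$. It shows that $x$ is Schnorr typical for both measures, a contradiction. We never used computability of the learner. ∎

#### Proof of Theorem 4(i)

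Let $A$ identify $\mathcal C$ almost surely, and let $x$ be weakly 2-typical for $\mu\in\mathcal C$. The set on which $A$ diverges is a null $\Pi^0_2$ set. So $A$ converges on $x$, say to $e$ from time $t_0$ on.

The effectively closed set $F=\{y:A(y^t)=e\text{ for all }t\ge t_0\}$ contains $x$, so it has positive measure. Hence $e$ is a program for some $\nu\in\mathcal C$, and $\mu$-almost every point of $F$ is Martin-Löf typical for $\nu$. Each such point lies, for some integer $c$, in
$$G_c=\{y:\mu(y^n)\le c\,\nu(y^n)\text{ for all }n\}.$$

Splitting an open set $U$ into disjoint cylinders gives $\mu(U\cap G_c)\le c\,\nu(U)$. By outer regularity, every $\nu$-null set therefore meets $F$ in a $\mu$-null set.

If $N$ is a $\nu$-null $\Pi^0_2$ set, then $N\cap F$ is a $\mu$-null $\Pi^0_2$ set. Thus $x\notin N$, and $x$ is weakly 2-typical for $\nu$. ∎

#### Proof of Theorem 4(ii)

Let $\lambda=\beta_{1/2}$. For a binary string $\sigma$, let $I_\sigma$ be the closed interval of reals having a binary expansion that begins $0.\sigma$.

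*Step 1: the class and its learner.* Call $e$ *admissible* if it codes programs for:

- a total function $\psi$ from binary strings to binary strings;
- a decidable set $D$ of strings such that $\lambda$-almost every $z$ has only finitely many prefixes in $D$.

For admissible $e$ and any binary sequence $z$, define
$$
\sigma_0=0^e1,\qquad
\sigma_s=\begin{cases}\sigma_{s-1}\,\psi(\sigma_{s-1})\,0&\text{if }z^s\in D,\\ \sigma_{s-1}\,0&\text{otherwise.}\end{cases}
$$
Let $p_e(z)$ be the unique point of $\bigcap_sI_{\sigma_s}$. It is computable from $z$, for every $z$. So
$$
\kappa_e=\int\beta_{p_e(z)}\,d\lambda(z)
$$
is computable, by a program obtained effectively from $e$. Almost surely $p_e(z)$ is a dyadic rational in $[2^{-e-1},2^{-e})$. Thus $\kappa_e$ is a countable mixture of rational coins.

Let $\mathcal C$ consist of these $\kappa_e$ and the coins $\beta_q$ with $q\in(0,1)$ rational but not dyadic. Run a learner that almost surely identifies the bias $q$ of any rational coin, such as the one in [1, Theorem 1]. If its current guess $q$ is dyadic and lies in $[2^{-e-1},2^{-e})$, output the program for $\kappa_e$. Otherwise output a program for $\beta_q$. This identifies the generating member of $\mathcal C$ almost surely.

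*Step 2: visible errors.* Let $M$ be any learner. We may assume that, under each $\beta_q\in\mathcal C$, it almost surely converges to a program for some measure. Otherwise it already fails on a Martin-Löf typical sequence.

Following [8], let $\mathrm{Wrong}(n)$ be the set of $y$ for which, for some $t\ge n$ and some $m$, the program $M(y^t)$ certifies that its value on $y^m$ is below $2^{-n-K(y^m)}$. These sets decrease with $n$. They are uniformly effectively open, because $K$ is upper semicomputable. On a sequence lying in all of them, $M$ cannot converge to a program for a measure giving that sequence finite deficiency.

**Claim 3.** *There is a total computable $\psi$ such that, for every nonempty $\sigma$,*
$$
\beta_p(\mathrm{Wrong}(|\sigma|))>1-2^{-|\sigma|}\quad\text{for all }p\in I_{\sigma\psi(\sigma)}.
$$

*Proof.* Put $n=|\sigma|$. We first show, without regard to effectiveness, that the inequality holds at some interior point of $I_\sigma$.

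Choose a non-dyadic rational $q$ in $I_\sigma$. Choose $t\ge n$ such that the set $G$ of strings of length $t$ on which $M$ outputs a program for a measure satisfies $\beta_q(G)>1-2^{-n}$. By continuity, $\beta_p(G)>1-2^{-n}$ throughout a nondegenerate closed rational interval $J_0$ in the interior of $I_\sigma$. Let $\nu$ be the average of the finitely many measures named on $G$. It is computable.

Given $J_k$, cut it into $2^{k+1}$ equal pieces. By Chebyshev's inequality, compute a sample size with the following property: if $p$ lies in the closed middle third of a piece, then the frequency of ones lies in the interior of that piece with $\beta_p$-probability greater than $1-2^{-k}$.

The $2^{k+1}$ events just described are disjoint. So we can find one, $V_k$, with $\nu(V_k)<2^{-k}$. Let $J_{k+1}$ be the closed middle third of its piece.

Let $p\in\bigcap_kJ_k$. By Borel–Cantelli, $\beta_p$-almost every sequence lies in all but finitely many $V_k$. Such a sequence is not Schnorr typical for $\nu$, so it has infinite deficiency for $\nu$. Each measure named on $G$ is at most $|G|\,\nu$, so the deficiency is infinite for each of them too. Therefore
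$$\beta_p(\mathrm{Wrong}(n))\ge\beta_p(G)>1-2^{-n}.$$

Some finite union $H$ of cylinders enumerated into $\mathrm{Wrong}(n)$ already satisfies $\beta_p(H)>1-2^{-n}$. The measure of $H$ is a polynomial in the bias, with rational coefficients. So the inequality holds throughout some interval $I_{\sigma v}$ containing $p$.

For given $H$ and $v$, the minimum of this polynomial on $I_{\sigma v}$ is computable. A search over all $H$ and $v$ therefore finds a suitable pair. Set $\psi(\sigma)=v$. ∎

*Step 3: a random seed that triggers $\psi$ infinitely often.* Let $Z$ be Martin-Löf typical but not weakly 2-typical for $\lambda$. Chaitin's $\Omega$ is an example [3]. Choose uniformly effectively open sets $O_k$ whose intersection is null and contains $Z$.

Let $k(w)$ be the largest $k\le|w|$ such that, within $|w|$ steps, some prefix of $w$ is enumerated into each of $O_1,\ldots,O_k$. Let
$$D=\{wa: a\in\{0,1\},\ k(wa)>k(w)\}.$$
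This set is decidable. A sequence has infinitely many prefixes in $D$ exactly when it lies in $\bigcap_kO_k$.

Let $e$ code this $D$ and the $\psi$ of Claim 3. Then $e$ is admissible. Put $p^*=p_e(Z)$. By construction, $\beta_{p^*}(\mathrm{Wrong}(n))>1-2^{-n}$ for infinitely many $n$. Since these sets decrease,
$$
\beta_{p^*}\Big(\bigcap_n\mathrm{Wrong}(n)\Big)=1. \tag{5}
$$

*Step 4: the misleading tosses are typical.* Let $S_k$ be the set of sequences whose deficiency for $\kappa_e$ exceeds $k$. These sets are uniformly effectively open, and Kraft's inequality gives $\kappa_e(S_k)\le2^{-k}$. The sets
$$
\{z:\beta_{p_e(z)}(S_{2k})>2^{-k}\}
$$
are also uniformly effectively open. By Markov's inequality, the $k$th has $\lambda$-measure at most $2^{-k}$. Since $Z$ is Martin-Löf typical, it lies in only finitely many of them. Hence $\beta_{p^*}(\bigcap_kS_k)=0$.

Together with (5), this gives a sequence $y$ that is Martin-Löf typical for $\kappa_e$ and lies in every $\mathrm{Wrong}(n)$.

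Suppose $M$ converged on $y$ to a program for a measure $\nu$ for which $y$ is computably typical. Then $\kappa_e(y^n)\le c\,\nu(y^n)$ for some $c$ and all $n$. So $y$ would have finite deficiency for $\nu$, contrary to Step 2. ∎

## References

[1] P. M. B. Vitányi and N. Chater, Identification of probabilities, *J. Math. Psychology* 76 (2017). arXiv:1708.01611.

[2] E. M. Gold, Language identification in the limit, *Information and Control* 10 (1967).

[3] R. G. Downey and D. R. Hirschfeldt, *Algorithmic Randomness and Complexity*, Springer, 2010.

[4] J. Rute, Computable randomness and betting for computable probability spaces, *Math. Logic Quarterly* 62 (2016).

[5] T. M. Cover, On determining the irrationality of the mean of a random variable, *Ann. Statistics* 1 (1973).

[6] D. Angluin, Identifying languages from stochastic examples, Technical Report, Yale University, 1988.

[7] A. Leshem, Computability limits of sequential hypothesis testing, arXiv:2605.02501.

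[8] L. Bienvenu, S. Figueira, B. Monin and A. Shen, Algorithmic identification of probabilities is hard, *J. Comput. System Sci.* 95 (2018). arXiv:1405.5139.

[9] G. Barmpalias and F. Stephan, Algorithmic learning of probability distributions from random data in the limit, arXiv:1710.11303.

[10] G. Barmpalias, N. Fang and F. Stephan, Equivalences between learning of data and probability distributions, and their applications, *Information and Computation* 262 (2018). arXiv:1801.02566.

[11] D. Osherson and S. Weinstein, Recognizing strong random reals, *Rev. Symbolic Logic* 1 (2008).

[12] Ł. Dębowski and T. Steifer, Universal coding and prediction on ergodic Martin-Löf random points, arXiv:2005.03627.

[13] S. M. Huttegger, S. Walsh and F. Zaffora Blando, Schnorr randomness and effective Bayesian consistency and inconsistency, arXiv:2501.11210.

[14] L. Blum and M. Blum, Toward a mathematical theory of inductive inference, *Information and Control* 28 (1975).

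[15] C. P. Porter, Trivial measures are not so trivial, *Theory of Computing Systems* 56 (2015). arXiv:1503.06332.

[16] A. Nies, F. Stephan and S. A. Terwijn, Randomness, relativization and Turing degrees, *J. Symbolic Logic* 70 (2005).

[17] P. Gács, M. Hoyrup and C. Rojas, Randomness on computable probability spaces: a dynamical point of view, *Theory of Computing Systems* 48 (2011).

[18] V. V. V'yugin, On stability property of probability laws with respect to small violations of algorithmic randomness, arXiv:1409.3865.
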